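\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathscr{D}}
\newcommand{\irr}{\mathit{irr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\walk}{\rightsquigarrow}
\newcommand{\pth}{\twoheadrightarrow}

\title{\bf Testing the compromise-based degree of irrationality\\ on arbitrary choice data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petralia (2026) measures the irrationality of a choice by the number of top alternatives that the decision maker must downgrade, and characterizes this index when every menu is observed exactly once.
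I characterize it on every finite dataset, where menus may be missing or repeated, and I describe all the preferences that attain it.
The main result is that the index is at most $j$ if and only if every family of at most $h(j)$ revealed preference cycles is met by at most $j$ alternatives, where $h(j)$ depends on $j$ alone.
The least such number grows exponentially: it lies between $2^j+j$ and $C^j$, for an absolute constant $C$.
When every menu is observed exactly once, it is enough to inspect $(j+1)(j+4)/2$ menus at a time, and this number is optimal if there are at least $j+3$ alternatives.
\end{abstract}

\section*{Introduction}

A decision maker (DM) who is torn between a preference and its opposite may settle the conflict by sending some of her favorite alternatives to the bottom of her ranking.
\citet{Petralia2026} turns this idea into an index, the \emph{compromise-based degree of irrationality}, which counts how many alternatives must be downgraded to explain a choice.
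His main theorem computes the index from the violations of the Weak Axiom of Revealed Preference (WARP): it is the least number of alternatives that includes a selected item from each violation.

That theorem requires one observation for every menu, and the condition it provides concerns all the violations at once.
Experiments rarely offer every menu, and they often offer the same menu twice.
It is therefore natural to ask what characterizes the index on such data, and how much evidence is needed to establish its value.
Two examples show the difficulties.

\begin{example}[Pairwise comparisons]\label{ex:triples}
The alternatives are split into $j$ triples $\{x_i,y_i,z_i\}$.
In binary menus the DM picks $x_i$ over $y_i$, $y_i$ over $z_i$, and $z_i$ over $x_i$, and nothing else is observed.
WARP is never violated.
Yet one item from each triple must be downgraded, and the index equals $j$.
\end{example}

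\begin{example}[Two versions of each product]\label{ex:layers}
There are $j\geq1$ products, the $i$-th being sold in versions $a_i$ and $b_i$, and an outside option $z$.
In binary menus the DM picks $z$ over each version of product $1$, each version of product $i$ over each version of product $i+1$, and each version of product $j$ over $z$.
Every menu $\{a_i,b_i\}$ is offered twice, with different outcomes.
The index exceeds $j$, but any $2^j+j-1$ revealed preference cycles are compatible with the value $j$.
\end{example}

I first show that the index of any dataset is the least number of alternatives that meet all its revealed preference cycles, and I describe every preference that attains it (Theorem~\ref{thm:char}).
This step is elementary, and it contains Petralia's theorem as a special case.
The main result (Theorem~\ref{thm:main}) is that the cycles never need to be considered all together.
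Whether the index is at most $j$ is decided by families of at most $C^j$ cycles, whatever the number of alternatives, the number of observations, and the length of the cycles.
By Example~\ref{ex:layers}, this is optimal up to the value of the constant $C$.
Finally, for complete choices I find the exact number of menus that must be inspected at a time, which is only quadratic in $j$ (Theorem~\ref{thm:complete}).

These results bear on two strands of research.
The first is the measurement of irrationality from limited data.
The second is the study of Helly-type properties of directed cycles: Theorem~\ref{thm:main} extends a theorem of \citet{Kosaraju1977} from one vertex to any number of vertices.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:comp} extends the index to datasets.
Section~\ref{sec:results} states the results.
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:concl} concludes.
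The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a finite nonempty set of alternatives.
An \emph{observation} is a pair $(A,x)$ with $x\in A\subseteq X$; it records that $x$ was picked from the menu $A$.
A \emph{dataset} $\D$ is any set of observations.
A \emph{choice} $c$ selects one item $c(A)$ from each nonempty $A\subseteq X$, and is identified with the dataset of all pairs $(A,c(A))$.

Write $x\to y$ if $x\neq y$ and $y\in A$ for some $(A,x)\in\D$.
A \emph{cycle} is a sequence $x_1\to\cdots\to x_k\to x_1$ of $k\geq 2$ distinct alternatives.
A cycle of length two is a \emph{reversal}; it consists of the two items selected in a violation of WARP.
A set of alternatives \emph{meets} a family of cycles if it contains an item of each.
A set that meets all the cycles of $\D$ is a \emph{transversal}.

\section{Compromises and datasets}\label{sec:comp}

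\begin{definition}[\citealp{Petralia2026}]
Let $\rhd$ be the linear order $x_1\rhd\cdots\rhd x_{|X|}$, and let $0\leq i<|X|$.
Put $X_i^{\rhd}=\{x_1,\dots,x_i\}$.
The \emph{$i$-th compromise} $\rhd_i$ is the linear order that ranks the alternatives as $x_{i+1},\dots,x_{|X|},x_i,\dots,x_1$.
\end{definition}

\begin{definition}
Let $0\leq j<|X|$.
A linear order $\rhd$ \emph{explains $\D$ with extent $j$} if, for each $(A,x)\in\D$, the item $x$ is the maximum of $A$ under $\rhd_i$ for some $0\leq i\leq j$.
The \emph{compromise-based degree of irrationality} $\irr(\D)$ is the least $j$ for which such an order exists.
An order that explains $\D$ with extent $\irr(\D)$ is \emph{optimal}.
\end{definition}

For a choice, this is Petralia's index.
The following lemma shows that the first $j$ alternatives are subject to no restriction, whereas the others must be treated rationally.

\begin{lemma}\label{lem:tail}
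A linear order $\rhd$ explains $\D$ with extent $j$ if and only if $x\to y$ implies $x\rhd y$ for all $x,y\in X\setminus X_j^{\rhd}$.
\end{lemma}

\section{The degree of irrationality of a dataset}\label{sec:results}

\subsection{Characterization and identification}

\begin{theorem}\label{thm:char}
For every dataset $\D$, the index $\irr(\D)$ is the least size of a transversal.
The optimal orders are exactly those that list a smallest transversal first, in any order, and then rank the other alternatives by a linear extension of $\to$.
\end{theorem}

When all menus are observed, only reversals matter.

\begin{corollary}\label{cor:choice}
Let $c$ be a choice, and let $j=\irr(c)$.
A set is a transversal if and only if it meets all reversals.
The number of optimal orders is $j!$ times the number of smallest transversals, and is at most $2^j j!$.
For all $j$ and $X$ with $|X|\geq 2j+1$, some choice attains this bound.
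\end{corollary}

This recovers Theorem~1 of \citet{Petralia2026}.
His axiom asks that some $j$ alternatives meet all reversals, that no smaller set does, and that each of the $j$ alternatives forms a reversal with an item outside the set.
The last requirement follows from the other two, because an alternative that fails it could be removed from the set.
Corollary~\ref{cor:choice} also extends to every $j$ his identification result for $j=1$.

\subsection{How many cycles are needed}

\begin{definition}
For $j\geq0$, let $h(j)$ be the least number, possibly infinite, with the following property.
For every $X$ and every dataset $\D$ on $X$, we have $\irr(\D)\leq j$ if and only if each family of at most $h(j)$ cycles of $\D$ is met by a set of at most $j$ alternatives.
\end{definition}

The set of $j$ alternatives may change from one family to the next, so the condition does not presuppose a common explanation of the data.
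For arbitrary sets in place of cycles no finite number would do, even when $j=1$: the complements of the singletons of $X$ have no common item, although any $|X|-1$ of them do.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $j\geq 0$,
\[
2^j+j\ \leq\ h(j)\ \leq\ C^j .
\]
In particular, for $j\geq1$, a dataset has index $j$ if and only if
\begin{enumerate}[\rm(i)]
\item some family of at most $C^{j-1}$ cycles is met by no set of fewer than $j$ alternatives, and
\item each family of at most $C^j$ cycles is met by a set of at most $j$ alternatives.
\end{enumerate}
\end{theorem}

The lower bound holds even for datasets in which no menu is repeated.
The theorem counts cycles because no bound of this kind holds for observations: if binary menus form one long cycle, the index is $1$, and it drops to $0$ when any observation is removed.

\subsection{Complete choices}

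When every menu is observed once, far less evidence is needed, and the amount can be determined exactly.

\begin{theorem}\label{thm:complete}
Let $c$ be a choice and $j\geq0$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\irr(c)\leq j$;
\item each family of at most $\binom{j+2}{2}$ reversals is met by at most $j$ alternatives;
\item each set of at most $(j+1)(j+4)/2$ observations of $c$ has index at most $j$.
\end{enumerate}
If $|X|\geq j+3$, neither number can be lowered.
\end{theorem}

For $j=0$, condition (iii) involves two menus and is WARP.
Five menus suffice to show that the index exceeds $1$, and nine that it exceeds $2$.

\section{Relation with the literature}\label{sec:lit}

\subsection{Measures of rationality}

The model and the index are due to \citet{Petralia2026}, who specializes the multiple rationales of \citet{KRS2002}.
For $j=0$, Theorem~\ref{thm:char} is the classical equivalence between rationalizability and acyclicity \citep{Houthakker1950,Richter1966}.
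In graph theory a transversal is called a feedback vertex set.
Such sets also arise from the index of \citet{HoutmanMaks1985}, which discards observations rather than alternatives; see \citet{BoodaghiansVetta2015}.

\subsection{Directed cycles}

Every finite loopless digraph is the relation $\to$ of some dataset, so Theorem~\ref{thm:main} is a statement about all such digraphs.
\citet{Kosaraju1977} proved that all cycles of a digraph share a vertex if any three do.
With the lower bound above, this gives $h(1)=3$.
I know of no published upper bound on $h(j)$ for $j\geq2$.
\citet{RRST1996} show that digraphs with no small transversal contain many disjoint cycles, but disjoint cycles do not certify the exact value.
Part (ii) of Theorem~\ref{thm:complete} applies a theorem of \citet{EHM1964}, and part (iii) uses its refinement by \citet{GyarfasLehel2019}.

The proof of Theorem~\ref{thm:main} borrows several tools.
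Cutting a digraph open along a transversal, and pushing an unknown solution forward, come from \citet{CLLOR2008}.
Closest sets and their link with matroids are taken from \citet{KratschWahlstrom2012}.
Lemma~\ref{lem:locate} is the usual branching argument for important separators \citep{Marx2006,ChenLiuLu2009}.
Charging every part of a recursion except the largest is a standard device; see \citet{SleatorTarjan1983}.
The method of \citet{CLLOR2008} tries all orders of the transversal, at a factorial cost.
A recent preprint \citep{Recursion2026} replaces this enumeration by a recursion, and finds a transversal of size $k$ in time $2^{O(k\log^*k)}$ times the size of the digraph.
I do not use that result, and my concern is the number of cycles rather than running time.

\section{Concluding remarks}\label{sec:concl}

The compromise-based degree of irrationality can be characterized on any finite dataset, by families of cycles whose size depends only on the value being tested.
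This size is quadratic for complete choices and exponential in general, which measures the cost of missing menus.
The constant $C$ obtained from the proof is large, and I have not tried to optimize it.
The best base of the exponential, and the exact value of $h(j)$ for $j\geq2$, are left open.

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:tail}.}
Each $\rhd_i$ with $i\leq j$ agrees with $\rhd$ on $X\setminus X_j^{\rhd}$, so the condition is necessary.
Conversely, assume it and let $(A,x)\in\D$.
If $x$ has position $i\leq j$ in $\rhd$, it is the top item of $\rhd_{i-1}$.
Otherwise $\rhd_j$ ranks $x$ above $X_j^{\rhd}$ and, by the condition, above the rest of $A$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:char}.}
A set $F$ is a transversal if and only if $\to$ is acyclic on $X\setminus F$, that is, if and only if it has a linear extension there.
A smallest transversal has fewer than $|X|$ items.
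Both claims now follow from Lemma~\ref{lem:tail}.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:choice}.}
Let $A$ be the set of items of a cycle.
Then $c(A)$ and its predecessor on the cycle form a reversal.
Hence a set that meets all reversals is a transversal.
Binary menus make $\to$ complete, so its linear extension outside a transversal is unique, and Theorem~\ref{thm:char} gives the count.
Each smallest transversal can be built in $j$ steps, by taking the first reversal not yet met and adding one of its two items.
So there are at most $2^j$ of them.

For equality, number the alternatives and let $c$ pick the item of lowest index, except that $c(\{x_{2i-1},x_{2i}\})=x_{2i}$ for $1\leq i\leq j$.
Since $x_{2j+1}$ exists, the reversals are exactly these $j$ disjoint pairs.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
By Theorem~\ref{thm:char}, $h(0)=1$, and the final assertion follows from the upper bound.
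Let $j\geq1$.

\smallskip
(\emph{Lower bound}).
Consider Example~\ref{ex:layers}.
A set of at most $j$ items that meets the $j$ reversals $\{a_i,b_i\}$ consists of one version of each product.
It misses exactly one cycle, formed by $z$ and the other versions.
Hence the index exceeds $j$.
Moreover, $\{z\}\cup\{a_k:k\neq i\}$ misses only the reversal $\{a_i,b_i\}$.
A family that no $j$ items meet must therefore contain all these $2^j+j$ cycles.
To avoid repeated menus, add to the menu of each observation a new alternative that is never picked; the cycles do not change.

\smallskip
(\emph{Upper bound}).
Let $D$ be a digraph with no transversal of at most $j$ vertices.
A sender knows a set $F$ of at most $j$ vertices, and a receiver knows only $D$ and $j$.
I show that a message of $O(j)$ bits lets the receiver name a cycle disjoint from $F$.
There are $2^{O(j)}$ such messages, and no set of at most $j$ vertices meets all the cycles they name.
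By Theorem~\ref{thm:char}, this gives $h(j)\leq C^j$.

All implied constants are absolute, and logarithms have base $2$.
Selections that do not depend on the sender's information follow a fixed rule known to both.
An integer $a\geq0$ costs $O(\log(a+2))$ bits, and a member of a known list of $q$ objects costs $\lceil\log q\rceil$ bits, in such a way that messages can be concatenated.

\medskip
\noindent\emph{Step 1: acyclic digraphs.}
Let $G$ be an acyclic digraph with a set of \emph{terminals}, which have no outgoing arcs.
Order the vertices so that all arcs go forward.
A path may consist of one vertex, so each vertex is its own descendant.
A set $Y$ \emph{blocks} a set $A$ if it meets every path from $A$ to a terminal.
Let $r(A)$ be the largest number of vertex-disjoint paths from $A$ to terminals.
Call $A$ \emph{linked} if $r(A)=|A|$, and call the corresponding paths a \emph{linkage}.

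I use two classical facts.
By Menger's theorem, $r(A)$ is the least size of a set blocking $A$.
Moreover, $r$ is the rank function of a matroid \citep{Perfect1968,Mason1972}.
Write $\spn{A}=\{v:r(A\cup\{v\})=r(A)\}$ for the span.
The \emph{boundary} $\partial R$ of a set $R$ consists of the vertices of $R$ that are terminals or have an out-neighbor outside $R$; it blocks $R$.
A set $K$ is \emph{closest} if it is the only set of size at most $|K|$ that blocks $K$.
Given $K$, a vertex is \emph{free} if $K$ does not block it.

\begin{lemma}\label{lem:span}
\begin{enumerate}[\rm(i)]
\item If $A$ blocks $v$, then $v\in\spn A$.
\item If $R=\spn A$, then $\partial R$ is linked, has size $r(A)$, and spans $R$.
\item Let $K$ be closest. Then $K$ is linked, and $\spn K$ is the set of non-free vertices. Each $Y\subseteq K$ is closest, and $K\setminus Y$ is closest in $G-Y$.
\end{enumerate}
\end{lemma}

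\begin{proof}
(i) Every set that blocks $A$ also blocks $v$.

(ii) Let $Y$ block $R$, with $|Y|=r(R)$.
The set of vertices blocked by $Y$ contains $R$ and has rank at most $|Y|$, so it equals $R$.
Hence $\partial R\subseteq Y$.
By (i), $\partial R$ spans $R$, and the claim follows.

(iii) The set $K$ is linked by Menger's theorem.
If $v\in\spn K$, some set of size $|K|$ blocks $K\cup\{v\}$, and this set must be $K$.
The converse is (i).
If $Y'$ blocks $Y$ and $|Y'|\leq|Y|$, then $Y'\cup(K\setminus Y)$ blocks $K$, which forces $Y'=Y$.
Likewise, if $Y'$ blocks $K\setminus Y$ in $G-Y$, then $Y'\cup Y$ blocks $K$ in $G$.
\end{proof}

In the next two lemmas both parties know $G$, and only the sender knows the closest set $K$.

\begin{lemma}\label{lem:locate}
If $K$ blocks a known set $I$, the sender can describe a set $Y\subseteq K$ that blocks $I$ with at most $2|Y|$ bits.
\end{lemma}

\begin{proof}
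Start with $Y=\varnothing$ and $J=I$; the set $J$ will always be blocked by $K$.
Let $R$ be the span of $J\setminus Y$ in $G-Y$.
If its rank is $0$, stop.
Otherwise take $v\in\partial R$, and send one bit saying whether $v\in K$.
If so, add $v$ to $Y$; the rank falls by at most one.
If not, $v$ is non-free by Lemma~\ref{lem:span}(iii), so it is not a terminal and its out-neighbors are non-free.
Add to $J$ one that lies outside $R$; the rank rises by one.
The rank never exceeds $|K|$, so the process stops.
Since it stops at rank $0$, negative answers do not outnumber positive ones.
\end{proof}

\begin{lemma}\label{lem:advance}
Let $u$ and $y$ be known vertices.
Suppose that $u$ is free, and that the descendants of $u$ preceding $y$ include no terminal and exactly $m\geq1$ vertices of $K$.
With $O(m)$ bits the sender can describe either a path that avoids $K$ and leads from $u$ to a free vertex not preceding $y$, or a linked set of $m+1$ non-free descendants of $u$.
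\end{lemma}

\begin{proof}
Send $m$.
Keep a linked set $I$, initially $\{u\}$, and a path $Q_v$ from $u$ to each $v\in I$.
While $|I|\leq2m$ and the first vertex $v$ of $I$ precedes $y$, proceed as follows.
\begin{itemize}
\item If $v$ has an out-neighbor $z\notin\spn I$, send one bit saying whether $Q_v$ meets $K$. If it does, \emph{drop} $v$ from $I$. Otherwise \emph{add} $z$ to $I$, with the path $Q_vz$.
\item If $v$ has no such out-neighbor, \emph{replace} $v$ by its successor in a linkage of $I$, and extend its path. This leaves $\spn I$ unchanged.
\end{itemize}
No vertex enters $I$ twice.
So the paths, including those of dropped vertices, form a tree, which branches only at vertices whose path avoids $K$.
Thus each vertex of $K$ lies on at most one of these paths.
There are at most $m$ drops and $3m$ additions, which cost at most $4m$ bits.

Call $v\in I$ \emph{dirty} if $Q_v-v$ meets $K$, and let $q$ be the number of dirty vertices.
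Let $K^+$ consist of the vertices of $K$ that do not precede the first vertex of $I$.
I claim that, throughout,
\begin{equation}\label{eq:sweep}
r(I\cup K^+)>|K^+|+q.
\end{equation}
This holds at the start because $K\cup\{u\}$ is linked, and additions preserve it.
Dropping $v$, and removing it from $K^+$ if present, lowers the left side by at most one and the right side by at least one; in particular $I$ stays nonempty.
Replacing $v$, and removing it from $K^+$ if present, leaves the left side unchanged and does not raise the right side.
Removing any further vertex from $K^+$ lowers the right side by one and the left side by at most one.

If no vertex of the final $I$ precedes $y$, then \eqref{eq:sweep} gives a non-dirty $v\in I$ outside $\spn{K^+}$.
By Lemma~\ref{lem:span}(i), some path from $v$ to a terminal avoids $K^+$, and hence $K$.
The sender names $v$.

Otherwise $|I|=2m+1$.
Extend the paths along a linkage of $I$, each up to its first vertex not preceding $y$.
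Their ends form a linked set, and at least $m+1$ of the paths contain no vertex of $K$ preceding $y$.
The sender names one of these with a free end, or else $m+1$ of them with non-free ends.
\end{proof}

The next lemma does not involve $K$.
It makes all the vertices of a linked set branch at the same rate, inside a set with a small boundary.

\begin{lemma}\label{lem:grow}
Let $I$ be linked in $G$, let $G'$ be an induced subgraph of $G$ with the terminals it inherits, and let $d\geq1$.
There is a set $R$ of vertices of $G'$ whose boundary $\partial R$ in $G'$ is linked in $G'$ and has size at most $d|I|$, together with disjoint sets $B_v\ni v$, for $v\in I$, called \emph{branches}.
Each vertex of $B_v$ is reached from $v$ inside $B_v$, and each branch is of one of two kinds:
\begin{enumerate}[\rm(a)]
\item $B_v\subseteq R$, and $B_v$ contains a terminal or $d$ vertices of $\partial R$;
\item $B_v$ is a path inside $R$ except for its last vertex, its \emph{exit}, which is not in $G'$.
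\end{enumerate}
The exits form a linked set of $G$.
\end{lemma}

\begin{proof}
Take spans and boundaries in $G'$.
Let $R_0=\spn{I\cap V(G')}$, so that $|\partial R_0|\leq|I|$.
Cut each path of a linkage of $I$ in $G$ at its first vertex that is in $\partial R_0$ or outside $G'$.
Its earlier vertices lie in $R_0$.
The paths that end outside $G'$ are the branches of kind (b), and their ends are linked in $G$.

Now start with $R=R_0$ and $U_b=\{b\}$ for $b\in\partial R_0$.
The sets $U_b$ will remain disjoint subsets of $R$ that cover $\partial R$, and each will meet $\partial R$.
Suppose that some $U_b$ has no terminal and fewer than $d$ vertices of $\partial R$.
One of its vertices has an out-neighbor $z$ in $G'$ outside $R$, and $\partial R\cup\{z\}$ is linked.
A path of its linkage meets $R$ at most in its first vertex, since otherwise it would later pass through the start of another path.
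Let $R^+=\spn{\partial R\cup\{z\}}$.
By Lemma~\ref{lem:span}(ii), $\partial R^+$ consists of one vertex from each path.
Cut the paths there.
Add the path from $z$ to $U_b$, add every other path to the set containing its start, and replace $R$ by $R^+$.
The number of boundary vertices rises by one in $U_b$, and is unchanged in the other sets.

When this process stops, attach $U_b$ to the path from $I$ that ends at $b$, if there is one.
This gives the branches of kind (a).
The branches are disjoint because $U_b\cap R_0=\{b\}$.
\end{proof}

\noindent\emph{Step 2: preparing $D$ and $F$.}
Delete vertices from $D$, and from $F$, until a smallest transversal $S$ has exactly $j+1$ vertices.
For each $s\in S$, add a vertex $s^+$ that takes over the outgoing arcs of $s$, and add the arc $s\to s^+$.
The cycles correspond to the old ones, and the least size of a transversal is unchanged.
Removing the arcs $s\to s^+$ leaves an acyclic digraph.
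Number its vertices so that its arcs go forward.

For a set $A$, let $\cl(A)$ be the set of vertices from which every infinite walk of $D$ meets $A$.
Then $A\subseteq\cl(A)$, and $A\subseteq\cl(A')$ implies $\cl(A)\subseteq\cl(A')$.
Among the sets $K$ with $F\subseteq\cl(K)$, the sender takes one of least size and, subject to this, with the largest sum of numbers.
Then $|K|\leq j$, and every cycle that avoids $K$ avoids $F$.

The receiver will learn a growing set $K_0\subseteq K$ of \emph{located} vertices.
Let $H=D-\cl(K_0)$.
Let $G$ be $H$ without the arcs $s\to s^+$, its terminals being the vertices of $S$ in $H$.
The receiver knows $H$ and $G$, and each vertex of $G$ has a path to a terminal.

Whatever $K_0$ is, \emph{the set $K'=K\setminus K_0$ lies in $H$ and is closest in $G$}.
Indeed, a vertex of $K'\cap\cl(K_0)$ could be removed from $K$.
If $Y$ blocks $K'$ in $G$, then $K\subseteq\cl(K_0\cup Y)$, because an infinite walk that avoids $K_0$ stays in $H$ and visits a terminal.
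Hence $|Y|\geq|K'|$, and $K'$ is linked.
If $|Y|=|K'|$, then $Y$ has one vertex on each path of a linkage of $K'$, and the maximality of the sum gives $Y=K'$.

The sender first locates $K\cap S$, with $j+1$ bits.
From now on no terminal belongs to $K$.

\medskip
\noindent\emph{Step 3: removing the terminals that lie in $\cl(K)$.}
A walk is \emph{clean} if none of its vertices, except possibly the last, is in $K$.
Write $x\walk y$ if a clean walk of $H$ leads from $x$ to $y$, and $x\pth y$ if a clean path of $G$ does.
Both relations are reflexive and transitive.
Call $x$ \emph{doomed} if $x\in\cl(K)$.
If $x$ is doomed and $x\walk y$, then $y$ is doomed.
On the doomed vertices, $\walk$ is a partial order.
For $x$ in $H$, put
\[
M(x)=\{f\in K\cup S: x\walk f\},\qquad \mu(x)=|M(x)|,\qquad
\theta(x)=\max\{\mu(s): s\in S,\ x\walk s\},
\]
with $\theta(x)=0$ if there is no such $s$.
Taking the first vertex of $K\cup S$ on each path of a linkage shows that
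\begin{equation}\label{eq:mass}
\Bigl|\bigcup_{x\in I}M(x)\Bigr|\geq|I|\quad\text{whenever $I$ is linked in a subgraph of $G$.}
\end{equation}
In particular $\mu(x)\geq1$.

When more vertices are located, a clean walk remains in $H$ as long as its last vertex does.
So $\walk$ and $\pth$ do not change on the surviving vertices, and $M(x)$ only loses the vertices that leave $H$.
To \emph{treat} a doomed vertex $u$ means to locate exactly $M(u)\cap K$.
Afterwards every $y$ with $u\walk y$ has left $H$.

Let $n_{-1}=n_0=1$, and $n_{\ell+1}=2n_\ell^2$ for $\ell\geq0$.
The \emph{level} $L(x)$ is the largest $\ell\geq0$ such that $\mu(x)\geq n_\ell$ and $\theta(x)\geq n_{\ell-1}$; if $\theta(x)=0$, put $L(x)=-1$.
None of $\mu,\theta,L$ increases along $\walk$, or when vertices are located.

A \emph{labeling} $\lambda$ gives each vertex a value in $\{0,1,\dots,\infty\}$.
It records through which vertices only terminals with small $\mu$ can be reached.
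Formally, $\lambda$ is \emph{valid at $u$} if, for all vertices $x,v$ and terminals $s$,
\begin{equation}\label{eq:valid}
u\walk x\pth v\pth s\ \text{ and }\ \lambda(v)\leq L(x)\quad\Longrightarrow\quad\mu(s)<n_{\lambda(v)-1}.
\end{equation}
Validity passes from $u$ to every $u'$ with $u\walk u'$, and persists when vertices are located.
Let $\psi(\ell)=\sum_{0\leq i<\ell}n_i^{-1/4}$, which is bounded, and define
\[
\Phi(u,\lambda)=9\mu(u)-8\mu(u)^{3/4}+n_{L(u)}^{3/4}
+\sum_{f\in M(u)\setminus\{u\}}\psi\bigl(\min\{\lambda(f),L(u)+1\}\bigr).
\]
Since $n_{L(u)}\leq\mu(u)$, we have $\mu(u)\leq\Phi(u,\lambda)=O(\mu(u))$.

\begin{lemma}\label{lem:treat}
There is an absolute constant $C_0$ with the following property.
If the receiver knows a doomed vertex $u$ of $H$ and a labeling $\lambda$ valid at $u$, then $u$ can be treated with at most $C_0\Phi(u,\lambda)$ bits.
\end{lemma}

\begin{proof}
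One bit says whether $\theta(u)=0$.
If so, $M(u)$ is a subset of $K$ that blocks $u$, and it is closest.
Lemma~\ref{lem:locate} locates a subset of $M(u)$ that blocks $u$, with at most $2\mu(u)$ bits.
Then $u$ leaves $H$, and so does all of $M(u)$, which has therefore been located.

In the other cases the sender transmits a \emph{header}, which includes that first bit.
It determines a list of \emph{calls} $(x_i,\lambda_i)$, where $u\walk x_i$ and $\lambda_i\leq\lambda$.
The $x_i$ are treated in turn, skipping those that have already left $H$, and this treats $u$.
The effect of treating a vertex does not depend on how it is done, so the state at each call is determined in advance.
Define the \emph{gain}
\[
\Gamma=\Phi(u,\lambda)-\sum_i\Phi(x_i,\lambda_i),
\]
where each term is evaluated when its call starts.
I show that each $\lambda_i$ is valid at $x_i$, that $\Gamma\geq1/3$, and that the header has $O(\Gamma)$ bits.
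The lemma then follows by induction on $\lfloor3\Phi\rfloor$.

\smallskip
\emph{A bound on the gain.}
The sets $M(x_i)$, taken when the calls start, are disjoint subsets of $M(u)$.
Let $b_i$ be their sizes, let $b_*$ be the largest, attained at $x_*$, and put $p=\mu(u)-\sum_ib_i$.
For $0<b\leq a$ we have $(a+b)^{3/4}\leq a^{3/4}+\frac34b^{3/4}$.
Hence
\[
\mu(u)^{3/4}\leq b_*^{3/4}+\tfrac34\Bigl(p+\sum_{i\neq*}b_i^{3/4}\Bigr).
\]
Together with $n_{L(x_i)}\leq b_i$, this gives
\begin{equation}\label{eq:gain}
\Gamma\ \geq\ 3p+\sum_{i\neq*}b_i^{3/4}+\Bigl(n_{L(u)}^{3/4}-n_{L(x_*)}^{3/4}\Bigr)+\Delta,
\end{equation}
where $\Delta$ is the total decrease of the $\psi$-terms.
No individual $\psi$-term increases, and every summand in \eqref{eq:gain} is nonnegative.

If $u$ is a terminal, make the single call $(u^+,\lambda)$.
Then $p=1$ and $\Gamma\geq3$.
It remains to consider $u\notin K\cup S$ with $L(u)\geq0$.

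\smallskip
\emph{Rounds.}
Let $G_\ell$ be the subgraph of $G$ induced by the vertices with label greater than $\ell$.
The header is built in rounds.
A round has a level $\ell\leq L(u)$ and a known set $I$ of $N\geq n_\ell$ vertices, with $u\pth v$ for each $v\in I$.
The set $I$ is linked in $G_{\ell'}$, where $\ell'\in\{\ell-1,\ell\}$ is the level of the previous round.
The first round has $\ell=\ell'=0$ and $I=\{u\}$.
This set is linked in $G_0$, because a clean path leads from $u$ to a terminal, and by \eqref{eq:valid} it contains no label $0$.

Apply Lemma~\ref{lem:grow} to $I$, the graph $G_{\ell'}$, its subgraph $G_\ell$, and $d=8n_\ell$.
Call a branch \emph{spoiled} if it meets $R\cap(K\cup S)$, and let $m$ be the number of spoiled branches.
Each spoiled branch contains a vertex of $R\cap M(u)$.
Each vertex $v$ of an unspoiled branch satisfies $u\pth v$.
The sender announces which of three outcomes occurs.
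\begin{enumerate}[(A)]
\item $m\geq\frac12Nn_\ell^{-1/3}$. The rounds end.
\item Outcome (A) fails, and at least $N/4$ unspoiled branches have exits. The sender names the spoiled branches, and the rounds end.
\item Both fail. The sender names the spoiled branches. More than $N/4$ unspoiled branches contain $d$ vertices of $\partial R$ each, and $2n_\ell N$ of these vertices form the next $I$. The next level is $\min\{\ell+1,L(u)\}$, which costs one more bit.
\end{enumerate}
By \eqref{eq:mass}, $N\leq\mu(u)$ in each round, so the rounds do end.
Call a round \emph{narrow} if $N=n_\ell$, and \emph{wide} otherwise.
The first round at each level is narrow.
A wide round has $\ell'=\ell=L(u)$ and $\mu(u)\geq n_{\ell+1}$, so the definition of $L(u)$ gives
\begin{equation}\label{eq:wide}
\theta(u)<n_\ell\quad\text{in a wide round.}
\end{equation}

With $\varepsilon=\frac12n_\ell^{-1/3}$, there are at most $(e/\varepsilon)^{\varepsilon N}$ sets of fewer than $\varepsilon N$ branches.
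So a round with outcome (B) or (C) costs $O(Nn_\ell^{-1/4})$ bits.
If the previous round had size $N'$, then $N=2n_{\ell'}N'$ and $n_\ell\leq2n_{\ell'}^2$, whence
\[
N'n_{\ell'}^{-1/4}\ \leq\ 2^{-3/8}Nn_\ell^{-5/8}\ \leq\ 2^{-3/8}Nn_\ell^{-1/4}.
\]
Thus all rounds before the last cost $O(Nn_\ell^{-5/8})$ bits in total.
Here and below, $N,\ell,R,m$ refer to the last round.

\smallskip
\emph{Outcome (B).}
Exits require $\ell'<\ell$, so $\ell\geq1$ and $N=n_\ell$.
The header has $O(n_\ell^{3/4})$ bits.
Call the exits of the unspoiled branches, and then $u$, all with the labeling $\lambda$.

Each such exit $z$ satisfies $u\pth z$ and $\lambda(z)\leq\ell\leq L(u)$.
By \eqref{eq:valid}, the first terminal on any clean walk from $z$ has $\mu<n_{\ell-1}$.
Hence $\theta(z)<n_{\ell-1}$ and $L(z)<\ell$.
If $x_*$ is an exit, \eqref{eq:gain} gives $\Gamma\geq n_\ell^{3/4}-n_{\ell-1}^{3/4}\geq n_\ell^{3/4}/3$.
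Otherwise $x_*$ is the final call.
By \eqref{eq:mass}, at least $n_\ell/4$ vertices of $M(u)$ have left $H$ before that call.
So \eqref{eq:gain} gives $\Gamma\geq(n_\ell/4)^{3/4}\geq n_\ell^{3/4}/3$ again.

\smallskip
\emph{Outcome (A).}
Keep $R$ and $\partial R$ fixed.
Call $x\in\partial R$ \emph{eligible} if it is still in $H$, $u\walk x$, and currently $\mu(x)\geq n_{\ell-1}$.
While eligible vertices exist, select one, $x$, as follows.
In a narrow round, take one from which no other eligible vertex is reached by $\walk$.
In a wide round, take the one with the largest number.
Call $x$ with the labeling obtained from $\lambda$ by lowering the labels on $R\setminus\{x\}$ to $\ell$.
When no eligible vertex is left, call $u$ with the labels on all of $R$ lowered to $\ell$.

I check validity at a selected vertex $x$.
Let $x\walk x'\pth v\pth s$, where $v\in R\setminus\{x\}$, $s$ is a terminal, and $\ell\leq L(x')$.
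We need $\mu(s)<n_{\ell-1}$.
If the clean path from $v$ to $s$ contains a vertex whose old label is at most $\ell$, this follows from the validity of $\lambda$.
Otherwise the path lies in $G_\ell$, so it contains some $y\in\partial R$.
We have $x\walk y$, and $y\neq x$ because $v\neq x$ and $\walk$ is a partial order.
In a narrow round, $y$ is therefore not eligible.
In a wide round, $\mu(x')\geq n_\ell$, so by \eqref{eq:wide} the walk from $x$ to $x'$ contains no terminal.
Thus $x\pth y$, so $y$ has a larger number than $x$ and again is not eligible.
In both cases $\mu(s)\leq\mu(y)<n_{\ell-1}$.
The same argument applies to the final call, when no vertex is eligible.

Let $k$ vertices be selected, and put $w=|\partial R|\leq8n_\ell N$.
In a narrow round $w\leq8n_\ell^2$, so listing them in order costs $O(1+k\log(2n_\ell))$ bits.
In a wide round they are selected in decreasing order, since the set of eligible vertices only shrinks.
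It is then enough to send $k$ and the set, and for $k\geq1$
\[
\log\binom wk\ \leq\ k\log\frac{ew}{k}\ \leq\ k\log(en_\ell^2)+\frac{w}{n_\ell^2}.
\]
In either case the whole header has $O\bigl(Nn_\ell^{-7/12}+k\log(2n_\ell)\bigr)$ bits.

The set $R\cap M(u)$ has at least $m$ vertices.
Each contributes at least $\psi(\ell+1)$ to $\Phi(u,\lambda)$, and at most $\psi(\ell)$ to the calls.
So $\Delta\geq mn_\ell^{-1/4}$.
Each selected vertex has $b_i\geq n_{\ell-1}$, and \eqref{eq:gain} gives
\[
\Gamma\ \geq\ \tfrac12Nn_\ell^{-7/12}+\max\{k-1,0\}\,n_{\ell-1}^{3/4}.
\]
The first term is at least $\frac12n_\ell^{5/12}\geq\frac12$.
Since $\log(2n_\ell)$ is both $O(n_\ell^{5/12})$ and $O(n_{\ell-1}^{3/4})$, the header has $O(\Gamma)$ bits.
\end{proof}

The sender now names the doomed terminals, with $j+1$ bits.
They are treated in turn, if still in $H$, with all labels equal to $\infty$.
The sets $M(u)$ at the start of these treatments are disjoint subsets of $K\cup S$.
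By Lemma~\ref{lem:treat}, the total cost is $O(j)$ bits.

\medskip
\noindent\emph{Step 4: naming a cycle.}
No terminal of $H$ is now doomed, so none will leave $H$.
At least one remains, since $K$ is not a transversal.
For each terminal $s$, the vertex $s^+$ is free.
Free vertices stay in $H$, and stay free, when more vertices are located.

Keep a known set $U$ of free vertices, initially the vertices $s^+$.
The receiver will always know a walk that avoids $K$ from each $s^+$ to $U$ or to a terminal.
A terminal that enters $U$ is removed at once.
Let $\kappa$ be $|U|$ plus the number of vertices of $K$ that are descendants of $U$ in $G$; initially $\kappa\leq2j+1$.
Below, Lemma~\ref{lem:locate} is applied to this subset of $K$, so each vertex it locates lowers $\kappa$.

While $U\neq\varnothing$, let $y$ be the first vertex of $G$ that is a descendant of two members of $U$, or a terminal descendant of one.
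Let $U'$ consist of these two members, or of this one.
The sender announces one of three cases.
\begin{enumerate}[(1)]
\item Some $u\in U'$ has $m\geq1$ descendants in $K$ that precede $y$. None of them is a descendant of another member of $U$. Name $u$ and apply Lemma~\ref{lem:advance}. If it gives a path, replace $u$ by the end of the path; $\kappa$ falls by at least $m$. If it gives a linked set of $m+1$ non-free vertices, apply Lemma~\ref{lem:locate} to that set, which locates at least $m+1$ vertices.
\item Case (1) fails and $y$ is not free. Lemma~\ref{lem:locate}, applied to $\{y\}$, locates at least one vertex.
\item Case (1) fails and $y$ is free. Then all paths from $U'$ to $y$ avoid $K$. Replace $U'$ by $y$; this lowers $|U|$.
\end{enumerate}
In each case the number of bits is at most a constant times the decrease of $\kappa$.
So after $O(j)$ bits the receiver knows, for each terminal $s$, a walk that avoids $K$ and leads from $s^+$ to a terminal.
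Together with the arcs $s\to s^+$, these walks contain a cycle.
It avoids $K$, and hence $F$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:complete}.}
By Theorem~\ref{thm:char}, (i) implies (ii) and (iii).
For the converse I use the following result.
Let a simple graph $(V,E)$ have no isolated vertex, let its smallest vertex cover have size $t$, and suppose that deleting any edge lowers this size.
Then $|E|\leq\binom{t+1}2$ \citep{EHM1964} and $|V|+|E|\leq\binom{t+2}2$ \citep[Theorem~1]{GyarfasLehel2019}.

Suppose that $\irr(c)\geq t=j+1$.
By Corollary~\ref{cor:choice}, the graph whose edges are the reversals has no vertex cover of size less than $t$.
A minimal subgraph $(V,E)$ with this property satisfies the hypotheses above.
The bound on $|E|$ shows that (ii) fails.

Next, put $A_1=X$, $z_a=c(A_a)$, and $A_{a+1}=A_a\setminus\{z_a\}$, so that $z_1,\dots,z_{|X|}$ lists $X$.
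Keep the observation $(A_a,z_a)$ for each $z_a\in V$ except the last.
These observations give $z_a\to z_b$ for every edge $\{z_a,z_b\}$ with $a<b$.
For each edge keep one more observation, giving $z_b\to z_a$.
We have kept at most $|V|-1+|E|\leq t(t+3)/2$ observations, and they display all the reversals in $E$.
Their index is at least $t$, so (iii) fails.

For optimality, let $X=\{x_1,\dots,x_{|X|}\}$ with $|X|\geq t+2$, and let $Y=\{x_1,\dots,x_{t+1}\}$.
Let $c$ pick the item of higher index from each two-element subset of $Y$, and the item of lowest index from every other menu.
Every cycle lies in $Y$, and every pair in $Y$ is a reversal, so $\irr(c)=t$.
For a pair $\{x,y\}\subseteq Y$, the set $Y\setminus\{x,y\}$ has $j$ items and meets every cycle except that reversal.
Hence all $\binom{t+1}2$ reversals are needed in (ii), and a set of observations with index $t$ must display all of them.
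Such a set contains the $\binom{t+1}2$ binary menus inside $Y$.
For each $a\leq t$ it also contains a further menu in which $x_a$ is picked over $x_{a+1}$.
It therefore has at least $\binom{t+1}2+t=(j+1)(j+4)/2$ observations.\qed

\end{document}
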